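# Implicit multi-hop reasoning costs the whole search space in data, unless the learner has about $k$ times more memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2025) observed that the data needed to learn $k$-hop reasoning without chain of thought grows exponentially with $k$. They attributed this to the number $N$ of possible relation sequences. We prove this law, with its exact exponent, for every one-pass training algorithm of bounded size on layered knowledge bases with one-to-one relations. With $n$ entities per layer, such a knowledge base occupies $\Theta(kn\log n)$ bits. We show that a learner with up to $ck^2n/\log^4 n$ bits is still at chance accuracy after $2^{-\varepsilon k}N$ examples. The result is unconditional. It holds even if the learner is given all atomic facts and only has to discover how they connect. The number of examples is optimal up to the factor $2^{\varepsilon k}$ and a polynomial, and the memory is optimal up to $O(\log^5 n)$.

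## 1 Introduction

A model reasons implicitly when it answers a question such as *Who is the mentor of the sponsor of Ada?* without writing down the intermediate entity. Yao et al. (2025) trained transformers on such questions and found that each extra hop multiplies the data requirement. Reducing the number of relations at some hops made the task much cheaper, so they identified the number of relation sequences as the source of the cost.

Counting alone does not explain this. A knowledge base has a short description, and polynomially many examples determine almost all answers. The observed cost might therefore be a defect of one architecture or optimizer. *Must a model of reasonable size pay for the whole search space, however it is trained?*

We study this for learners that read fresh examples one at a time and keep a bounded state, such as weights and optimizer statistics. We answer three questions.

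- *How much data does such a learner need?* With $a$ relations per hop, it needs $a^{(1-o(1))k}$ examples. If the hops have $a_1,\dots,a_k$ relations, the product $a_1\cdots a_k$ governs the cost (Theorem 4.1).
- *Why can it not accumulate partial evidence?* Informative statistics exist for every knowledge base, and they defeat the usual proofs of memory lower bounds. We show that a bounded learner never finds one (Section 5).
- *How large must the learner be to escape?* Up to logarithmic factors, it needs room for $k$ copies of the knowledge base. At that size, polynomially many examples suffice (Proposition 6.1).

Together, these results locate a sharp transition. When memory grows by a polylogarithmic factor around $k^2n$, the data requirement falls from essentially the full search space to a polynomial.

## 2 Related work

**Implicit reasoning.** Yao et al. (2025) prove a linear depth bound under the assumption that attention ignores the queried entity. Chen et al. (2024) and Ravfogel et al. (2026) prove other limits on what transformers can represent. Our theorem concerns training, and applies to models large enough to represent the solution.

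We use one-to-one relations, as do Kohli et al. (2026), who found that models can otherwise predict answers from the last few relations. Relatedly, uniformly random many-to-one automata are learnable in polynomial time (Cheng, 2026).

**Hardness of learning compositions.** Wang et al. (2025) prove a statistical query lower bound for composing hidden permutations with permutations given in context. Giapitzakis et al. (2025) prove one for semiautomata whose alphabet is polynomial in the number of states. Our learners can store and inspect individual examples, and two relations per hop suffice.

**Memory and data.** Following Steinhardt et al. (2016), Raz (2016) showed that learning parities needs quadratic memory or exponentially many examples. Raz (2017), Garg et al. (2018) and Beame et al. (2018) give general criteria for such bounds and are the closest earlier work. For parities, recent papers reach every sample exponent below one (arXiv:2612.42478) and handle many passes (arXiv:2612.46031). The general criteria require that a modest amount of advice about the target helps predict very few answers. Section 5.1 shows that this fails for our task in the range we need.

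Our proof borrows truncated paths and a high-moment potential from Raz (2017) and Garg et al. (2018). It also uses the principle that weaker signals give larger memory bounds (Garg et al., 2021). The restriction to spread-out blocks follows Göös et al. (2016), and the counting of coincidences follows Broder and Shamir (1987).

## 3 Task

### 3.1 Task description

**Facts and links.** There are $k+1$ layers of $n$ entities. Hop $t$ has $a_t\le a$ relations, where $a\ge2$ is a constant. Relation $r$ at hop $t$ is a permutation $\sigma_{t,r}$ of $[n]$ that sends subjects to objects. We call these tables the *facts*. They are *admissible* if any two relations at the same hop agree on at most $\log n$ subjects. Logarithms are in base 2.

A *link* $x_t$ is a permutation of $[n]$. It says which subject of hop $t$ is meant by each object of the previous hop, or by each queried name when $t=1$. The links $x=(x_1,\dots,x_k)$ are independent and uniform.

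**Questions.** A question consists of an entity $e$ and a *word* $w=(w_1,\dots,w_k)$ of relations. Its answer is $\pi_w(e)$, where

$$\pi_w=\sigma_{k,w_k}\,x_k\cdots\sigma_{1,w_1}\,x_1 .$$

There are $N=a_1\cdots a_k$ words. We write $W=akn\log n$, so the knowledge base occupies $\Theta(W)$ bits.

The learner knows the facts but not the links. This models a system that has memorized individual facts and has yet to learn how to chain them. Something must be hidden, because a learner that knows both needs no examples.

### 3.2 Learners

A learner reads $T$ examples $(e,w,\pi_w(e))$ with independent uniform questions. It has *memory $S$* if it is in one of at most $2^S$ states between examples. Its update may be any function of the state, the example, the time, the facts and free random coins. Its final state and coins determine a predictor.

The learner's *accuracy* is the probability that this predictor answers a fresh uniform question correctly. The probability includes the choice of links.

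This covers one-pass SGD or Adam on any finite-precision architecture. The memory counts weights, optimizer state and accumulated gradients. Computation is unrestricted.

## 4 Bounded learners need almost the whole search space

**Theorem 4.1** (proved in Appendix A). *Fix $a\ge2$ and $0<\varepsilon<1$. There are constants $c,C>0$ such that the following holds for all $n\ge C$, all $k\ge C\log^2n$ and all admissible facts. Every learner with*

$$S\le \frac{c\,k^2n}{\log^4n}\qquad\text{and}\qquad 1\le T\le 2^{-\varepsilon k}N$$

*has accuracy at most $1/n+2/n^2$.*

Guessing has accuracy $1/n$. The permitted memory is $\Theta(kW/\log^5n)$, which exceeds the size of the knowledge base once $k\gg\log^5n$.

**Uniformly random knowledge bases.** Suppose that all relations are independent uniform permutations, nothing is revealed, and $k\le n$. Then the theorem holds with accuracy bound $1/n+3/n^2$.

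To see this, generate the relations as $\sigma_{t,r}x_t$ with uniform facts, and reveal the facts. Two uniform permutations agree on $h$ or more points with probability at most $1/h!$. So, for large $n$, admissibility fails with probability less than $n^{-2}$.

**Depth.** Suppose that each layer of a transformer, including its optimizer state, occupies $O(W)$ bits, and count the embeddings as a layer. Learning the task from $2^{-\varepsilon k}N$ examples then requires $\Omega(k/\log^5n)$ layers, whatever attention patterns the model uses.

## 5 Useful statistics exist, but the learner cannot find them

### 5.1 Why the usual argument fails

Let all $a_t=a$, and cut the hops into segments of length $\lceil\log_a n^{3/2}\rceil$. From any entity, some $\lceil\sqrt n\rceil$ words of a segment lead to the same entity, by the pigeonhole principle. Repeat this from the entity reached, through all segments.

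The resulting list has $O(k\sqrt n)$ bits and specifies $N^{1/3-o(1)}$ answers. Every knowledge base has such a list, so some fixed list is correct with probability $2^{-O(k\sqrt n)}$. A learner holding a correct list meets a question it can answer once in every $N^{2/3+o(1)}$ examples.

The standard approach would have to exclude this for all advice of length $kn/\operatorname{polylog}n$. We must therefore control what the learner knows as well as how much it knows.

### 5.2 Two invariants that support each other

The first invariant bounds how much any stretch of training raises the likelihood of the true links. The second says that the learner cannot name a statistic that separates the true examples from randomly labeled ones.

To derive the second from the first, we introduce a *view*, which is a copy of the links scrambled once every $\Theta(\log n)$ hops. A statistic that works for the true links retains a visible signal in the view (Lemma A.3). On the other hand, while the first invariant holds, almost every example is very weak evidence about the view (Lemma A.4). A bounded learner cannot accumulate that evidence (Proposition A.6).

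To derive the first from the second, we discard the links for which certain statistics work and run a moment argument on the rest (Proposition A.7). These statistics depend on only three states of the learner. A learner three times as large could name them, so the second invariant shows that the true links are rarely discarded.

## 6 More memory removes the data requirement, and both bounds are nearly tight

**Proposition 6.1.** *Let $k\ge\log n$. For every one-to-one knowledge base, even with unknown facts, each of the following is achievable with probability at least $0.99$:*

1. *answering all questions correctly, with $S=O(W)$ and $T=\lceil nN\ln(100akn)\rceil$;*
2. *answering 99% of the questions correctly, with $S=O(kW)$ and $T=O(W)$.*

*Proof.* For the first part, let $\pi_\circ$ be the permutation of the all-ones word. Let $\pi_{t,r}$ be that of the word obtained by changing position $t$ to $r$. Telescoping gives

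$$\pi_w=\pi_\circ\,(\pi_\circ^{-1}\pi_{k,w_k})\cdots(\pi_\circ^{-1}\pi_{1,w_1}).$$

It suffices to store the answers to these at most $akn$ questions. Each is missed with probability at most $e^{-T/(nN)}$.

For the second part, store $\lceil100(W+7)\rceil$ examples, each of $O(k)$ bits, and output any consistent knowledge base. There are at most $2^W$ candidates. One with error above 1% survives with probability at most $e^{-T/100}$. ∎

## 7 Conclusion

For one-to-one relations, the dependence on the search space observed by Yao et al. (2025) applies to all one-pass learners below a size threshold. That threshold is about $k$ times the memory needed to represent the solution. Below it, no change of architecture or optimizer improves the exponent.

## 8 Limitations

The theorem is asymptotic. It does not numerically explain experiments with $k\le4$, whose models are also far above the size threshold. It does not cover many-to-one relations, repeated epochs, or one set of tables shared by all hops. It assumes uniform $k$-hop questions, so it leaves room for curricula and intermediate supervision. The second learner in Proposition 6.1 uses exhaustive search.

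## A Details for theoretical results

### A.1 Conventions

We use two standard results.

- For all large $n$ there is a graph on $[n]$ with degree bounded above, and second Laplacian eigenvalue bounded below, by positive absolute constants (Hoory et al., 2006).
- A polynomial $H$ of degree $d$ in independent uniform signs satisfies $\|H\|_p\le p^{d/2}\|H\|_2$ for $p\ge2$. This is Bonami's inequality (O'Donnell, 2014, Chapter 9).

Constants, including those in $O$ and $\Omega$, depend only on $a$ and $\varepsilon$. We choose $C$ last. Consequently, each factor $2^{\Omega(k/\log n)}$ below dominates each fixed polynomial in $n$ and $k$ that occurs. Put

$$\eta=\varepsilon/4,\qquad A=a^k,\qquad \delta=2^{\eta k}/N .$$

By averaging, we may fix the learner's coins. We append one example to its stream, after which its state is the bit recording whether it predicted that example correctly. From now on $T$ denotes the new length, so

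$$T\le A,\qquad T\delta\le2^{-2\eta k}.\tag{1}$$

Let $Q$ be the uniform distribution on triples $z=(e,w,y)$, and let $P_x$ be the distribution of true examples. We use the same symbols for independent streams. The density of $P_x$ with respect to $Q$ is

$$L_x(z)=n\,\mathbf 1[\pi_w(e)=y].$$

For each question, $L_x-1$ has mean zero over $y$. Unmarked probabilities refer to uniform $x$ and true examples. States of $Q$-probability zero are never reached, and we ignore them.

A *test* is a function $\psi(z)$ with $\mathbb E_Q\psi^2\le1$. Its signal is $F_\psi(x)=\mathbb E_Q[\psi\,(L_x-1)]$, and $|F_\psi|\le\sqrt n$ by Cauchy–Schwarz. The test *detects* $x$ if $|F_\psi(x)|>\sqrt\delta$.

We identify permutations with their matrices. We write $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$.

### A.2 A fixed test rarely works

**Lemma A.1.** *Every test satisfies $\Pr[\,|F_\psi(x)|>2^{-\eta k/4}\sqrt\delta\,]\le A^{-30}$.*

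*Proof.* Let $\sigma$ be a permutation with at most $\log n$ fixed points, and let $u,v\perp\mathbf 1$ be unit vectors. We first show that a uniform permutation $\theta$ satisfies

$$\mathbb E\,|\langle\theta u,\sigma\theta v\rangle|=O(n^{-1/2}).\tag{2}$$

The inner product is $\sum_e(\theta u)_{\sigma(e)}(\theta v)_e$. Each fixed point contributes at most $1/n$ in expected absolute value.

Expand the square of the remaining sum. At most $3n$ products have overlapping indices, and each has expectation at most $1/(n(n-1))$ by Cauchy–Schwarz. Every other product has expectation $O(n^{-4})$. Indeed, $u$ and $v$ sum to zero, so inclusion–exclusion bounds $|\sum u_{i_1}v_{i_2}u_{i_3}v_{i_4}|$ over distinct indices by $9$. This proves (2).

Now let $\Psi_w$ be the matrix with entries $\Psi_w(y,e)=\psi(e,w,y)$. Define

$$G_t(w'')=\sum_{w'}\Psi_{w'w''}\,\Pi\,\pi_{w'}^{\top},\qquad X_t=\sum_{w''}\|G_t(w'')\|_F^2,$$

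where $w'$ ranges over prefixes of length $t$ and $w''$ over the remaining suffixes. Then $X_0\le n^2N$. Also $F_\psi=\operatorname{tr}(G_k)/(nN)$, so $F_\psi^2\le X_k/(nN^2)$.

Condition on $x_1,\dots,x_{t-1}$. Let $H_r$ be the vertical stack of the matrices $G_{t-1}(rw'')$ over all $w''$. Then

$$X_t=\Big\|\sum_rH_rx_t^\top\sigma_{t,r}^\top\Big\|_F^2=X_{t-1}+\sum_{r\ne r'}\operatorname{tr}\big(H_r^\top H_{r'}\,x_t^\top\sigma_{t,r'}^\top\sigma_{t,r}x_t\big).$$

The matrix $H_r^\top H_{r'}$ has zero row and column sums. Its singular values sum to at most $\|H_r\|_F\|H_{r'}\|_F$. Admissibility and (2), applied to its singular vectors, give $\mathbb E|X_t-X_{t-1}|=O(n^{-1/2})X_{t-1}$.

We always have $X_t\le aX_{t-1}$. Hence, for each constant $p\ge1$ and large $n$, the conditional expectation of $X_t^p$ is at most $2X_{t-1}^p$. The event in the lemma implies $X_k>2^{\eta k/4}X_0$. Its probability is at most $2^k2^{-p\eta k/4}$, and a large constant $p$ finishes the proof. ∎

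### A.3 Views

A *stage* is a matching on $[n]$ with an independent uniform sign $s_o$ on each pair $o$. It swaps the pairs with sign $-1$. Its matrix is

$$\tau=\bar\tau+\sum_os_oV_o,\qquad V_{\{e,e'\}}=\tfrac12(\mathbf 1_e-\mathbf 1_{e'})(\mathbf 1_e-\mathbf 1_{e'})^\top .$$

Here $\bar\tau$ is the orthogonal projection that averages over each pair. Note that $\sum_o|V_o|\le\bar\tau$ entrywise.

**Lemma A.2.** *For an absolute constant $m$, there are $m$ stages such that $\bar\tau_m\cdots\bar\tau_1$ has norm at most $1/32$ on $\mathbf 1^\perp$.*

*Proof.* Partition the edges of a bounded-degree expander into $m_0=O(1)$ matchings. Its Laplacian is $2\sum_l(I-\bar\tau_l)$.

For a unit vector $u_0\perp\mathbf 1$, put $u_l=\bar\tau_lu_{l-1}$ and $\Delta=1-\|u_{m_0}\|^2=\sum_l\|u_l-u_{l-1}\|^2$. Then $\|u_0-\bar\tau_lu_0\|^2\le\|u_0-u_l\|^2\le m_0\Delta$. The spectral gap is therefore at most $2m_0^2\Delta$, so $\Delta=\Omega(1)$. Repeat this sequence of matchings a constant number of times. ∎

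Set $j=\lceil2(a+2)\eta^{-1}\log n\rceil$ and $K=\lfloor(k-1)/j\rfloor$. Divide the hops into $K$ *blocks* of length $j$ and a final segment of length between $1$ and $j$.

Draw uniform links $x'$ and uniform permutations $\theta_1,\dots,\theta_K$. After block $b$, insert the permutation

$$\kappa_b=\theta_b\,\tau_m\cdots\tau_1\,\theta_b^{-1},$$

using fresh signs for each $b$. That is, set $x_{bj+1}=x'_{bj+1}\kappa_b$, and set $x_t=x'_t$ at all other hops. We regard $\kappa_b$ as a product of $m$ stages whose matchings have been relabeled by $\theta_b$.

The *view* is $g=(x',\theta_1,\dots,\theta_K)$. Given $g$, the signs are independent and uniform. The links $x$ are uniform, and they are independent of the signs and the $\theta_b$ jointly. Examples are drawn independently of $g$ given $x$.

**Lemma A.3.** *For each test $\psi$ there is a set $\mathcal B_\psi$ of views, of probability at most $A^{-30}$, such that $\Pr[g\in\mathcal B_\psi\mid x]\ge1/A$ whenever $\psi$ detects $x$.*

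*Proof.* By conjugation invariance, $\mathbb E\kappa_b^{-1}$ acts on $\mathbf 1^\perp$ as the scalar $\alpha=(\mathbb E\operatorname{tr}\kappa_b-1)/(n-1)$. Each point is fixed with probability at least $2^{-m}$, so $\alpha\ge2^{-m-1}$. The function $F_\psi$ is linear in each $x_t\Pi$, and therefore

$$\mathbb E[F_\psi(x')\mid x]=\alpha^KF_\psi(x).$$

Let $\mathcal B_\psi$ consist of the views with $|F_\psi(x')|>2^{-\eta k/4}\sqrt\delta$. Lemma A.1 bounds its probability.

For large $n$ we have $\alpha^K\ge2\cdot2^{-\eta k/4}$. If $\psi$ detects $x$, the identity above and $|F_\psi|\le\sqrt n$ give $\Pr[g\in\mathcal B_\psi\mid x]\ge2^{-\eta k/4}\sqrt{\delta/n}\ge1/A$. ∎

### A.4 A large set of questions is unpredictable from a typical view

**Lemma A.4.** *There is a constant $c_1>0$ such that the following holds with $\ell=c_1kn/\log^3n$. Let $\Lambda$ be a set of more than $2^{\eta k}$ words, with a triple $z_w=(e_w,w,y_w)$ for each $w\in\Lambda$. There are a distribution $\lambda$ on $\Lambda$ and a set $\mathcal W$ of views, of probability at most $A^{-30}$, such that for all $g\notin\mathcal W$ and all coefficients $c_w\in[-1,1]$,*

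$$\Pr\Big[\,\big|\mathbb E_{w\sim\lambda}\,c_w(L_x(z_w)-1)\big|>2n\,2^{-c_1k/\log n}\ \Big|\ g\Big]\le2^{-\ell}.$$

*Proof.* **Step 1: choosing $\lambda$.** Keep the words with the most common final segment. Choose a maximal set $I$ of blocks such that some assignment of relations to $I$ is shared by at least a fraction $n^{-(a+2)|I|}$ of these words. Let $\lambda$ be uniform on the words sharing it, and call the other blocks *free*. By maximality,

$$\text{each assignment to }d\text{ free blocks has }\lambda\text{-probability at most }n^{-(a+2)d}.\tag{3}$$

Our choice of $j$ gives $n^{(a+2)K}\le2^{\eta k/2}$. If there are $K_1$ free blocks, then $a^{jK_1}\ge2^{\eta k/2}a^{-j}$. Hence $K_1=\Omega(K)$.

**Step 2: paths are spread out.** A *target* is a set $J$ of $d\ge K_1/2$ free blocks together with, for each $b\in J$, one pair $o_b$ in one stage of $\kappa_b$.

A *route* for $w$ starts at $e_w$ and follows $x'$ and the facts through each block. At every stage it may either stay or move to its partner. It is thus specified by $mK$ decision bits. The word *reaches* the target if some route enters the specified stage on $o_b$, for every $b\in J$.

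We claim that, outside a set $\mathcal W$ of views of probability at most $A^{-30}$, every target satisfies

$$\lambda(w\text{ reaches the target})\le(C_1\log^2n/n)^d\tag{4}$$

for a constant $C_1$.

Fix the $\theta_b$ and a target. A successful route must leave each block $b\in J$ in a fixed set $Y_b$ of at most $2^m$ entities. Let $h=\lceil\log n\rceil$ and fix decision bits for $h$ routes. Draw their words independently from $\lambda$. Follow the routes one after another, revealing entries of $x'$ when needed.

For each $b\in J$, maintain a layered graph. Revealing $x'_t(e)$ in this block adds all the labeled edges from $e$ to $\sigma_{t,r}x'_t(e)$. Call the revelation a *coincidence* if one of the following happens:

- a new edge ends at a vertex already in the graph;
- two new edges have the same endpoint;
- this is the last hop of the block, and a new edge ends in $Y_b$.

Each layer of the graph has at most $ah$ vertices. By admissibility, at most $U=a(ah+2^m)+a^2\log n$ values cause a coincidence. The revealed value is uniform among at least $n-h$ possibilities. So a coincidence has conditional probability at most $1/(jZ)$, where

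$$Z=\frac{n-h}{jU}=\Omega(n/\log^2n).$$

Only coincidences increase the cycle rank of the underlying undirected graph, each by at most $a$. Two paths with the same endpoints differ by an element of its cycle space over $\mathbb F_2$. Hence, while the block has had fewer than $h$ coincidences, at most $ah^22^{ah}$ directed paths cross it.

Say that a route *repeats* in block $b$ if, before it starts, the block has had fewer than $h$ coincidences and one of these paths spells the route's relations in that block. Since $Zah^22^{ah}\le n^{a+2}$, expanding over subsets of $J$ and using (3) gives

$$\mathbb E[Z^{\#\text{repeats of this route}}\mid\text{earlier routes}]\le2^d .$$

Given also its word, the coincidences of the route satisfy $\mathbb E[Z^{\#\text{coincidences}}]\le(1+1/j)^{jd}\le3^d$. If $X$ counts all repeats and coincidences of all $h$ routes, then $\mathbb EZ^X\le6^{dh}$.

Suppose that all routes leave every block $b\in J$ in $Y_b$. If a route reveals any entry in block $b$, its last revelation there is a coincidence, because it next arrives either in $Y_b$ or at a vertex visited earlier. If it reveals none, then it repeats or the block already has $h$ coincidences. Each block therefore contributes at least $h$ to $X$. This event has probability at most $(6/Z)^{dh}$.

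Summing over decision bits gives

$$\mathbb E\big[\lambda(w\text{ reaches the target})^h\big]\le2^{mKh}(6/Z)^{dh}.$$

By Markov's inequality, the $\lambda$-probability exceeds $\Gamma^KZ^{-d}$ with probability at most $(6\cdot2^m/\Gamma)^{Kh}$. There are at most $(1+mn)^K$ targets, and $A=n^{O(K)}$. A large constant $\Gamma$ makes the union bound at most $A^{-30}$. Since $K=O(d)$, claim (4) follows.

**Step 3: expanding in the signs.** Fix $g\notin\mathcal W$. Then

$$L_x(z_w)-1=n\,\mathbf 1_{y_w}^\top B_{K+1}\kappa_KB_K\cdots\kappa_1B_1\,\Pi\,\mathbf 1_{e_w},$$

where the permutation matrices $B_b$ depend only on $g$ and $w$. For each free block, write $\kappa_b=\bar\kappa_b+(\kappa_b-\bar\kappa_b)$, where $\bar\kappa_b$ is the mean over the signs. Expand the product.

On $\mathbf 1^\perp$, the two summands have norms at most $1/32$ and $2$. The terms with fewer than $K_1/2$ centered factors therefore total at most $n\,2^{K_1}16^{-K_1/2}=n\,2^{-K_1}$ in absolute value, for all signs.

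In the other terms we may drop $\Pi$, since centered factors annihilate $\mathbf 1$. Expand each centered factor in its own stages:

$$\kappa_b-\bar\kappa_b=\sum_{l=1}^m\bar\tau_m\cdots\bar\tau_{l+1}\Big(\sum_{o\text{ in stage }l}s_oV_o\Big)\tau_{l-1}\cdots\tau_1 .$$

This produces at most $(m+1)^K$ terms. Each selects one stage after each of $d\ge K_1/2$ free blocks.

Fix a term, and condition on all signs outside its selected stages. After multiplying by $c_w$ and averaging over $\lambda$, the term is a polynomial $H$ of degree $d$ whose monomials are indexed by targets.

For a fixed word, the absolute values of the coefficients sum to at most $n$. This follows from $\sum_o|V_o|\le\bar\tau$, since all the other matrices are doubly stochastic. A coefficient also vanishes unless the word reaches its target.

The coefficients of $H$ thus have absolute sum at most $n$, and each is at most $n$ times the bound in (4) in absolute value. Hence

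$$\|H\|_2^2\le n^2(C_1\log^2n/n)^d .$$

Take $p=c_2n/\log^2n$ with $c_2$ small. Since $d=\Omega(K)$, Bonami's inequality gives $\|H\|_p\le n(4(m+1))^{-K}$, uniformly in the conditioning. The sum of these terms has $L^p$ norm at most $n4^{-K}$. It exceeds $n2^{-K}$ in absolute value with probability at most $2^{-Kp}$.

Finally, $K_1=\Omega(k/\log n)$ and $Kp=\Omega(kn/\log^3n)$. ∎

We keep this value of $\ell$. For large $n$ we have $2^\ell\ge A^{200}$ and $\ell\le A$.

### A.5 The learner cannot name a detecting test

**Lemma A.5.** *For each function $0\le f(x)\le n^T$ there is a list of at most $A^{12}$ tests with the following property. Let $f'$ be $f$ set to zero wherever a listed test detects $x$. Every function $0\le f''\le Mf'$ satisfies*

$$\big\|\mathbb E_x[f''(L_x-1)]\big\|_{L^2(Q)}\le\sqrt\delta\,\mathbb Ef''+M\sqrt n\,\max\{A^{-10}\mathbb Ef',\,2^{-\ell}\}.$$

*Proof.* Start with $f'=f$. While some test detects a set whose $f'$-mass exceeds the displayed maximum, list that test and set $f'$ to zero on that set. Each step removes at least a fraction $A^{-10}$ of the mass, and no step is possible once the mass is at most $2^{-\ell}$. So there are at most $1+A^{10}\ln(n^T2^\ell)\le A^{12}$ steps.

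The norm in the statement is $\sup_\psi\mathbb E[f''F_\psi]$. Split this expectation according to whether $\psi$ detects $x$. ∎

Consider a deterministic learner with states $Y_0,\dots,Y_{T'}$, where $T'\le T$. Write

$$q_i(v)=Q(Y_i=v),\qquad r_i(v,x)=P_x(Y_i=v)/q_i(v).$$

Call a run *flat* if $r_i(Y_i,x)\le2^{\ell/2}$ for all $i<T'$.

**Proposition A.6.** *Suppose that this learner has memory at most $S'=k^2n$.*

1. *Assign a list of at most $A^{12}$ tests to each final state. The probability that the run is flat and a test assigned to $Y_{T'}$ detects $x$ is at most $A^{-5}$.*
2. *For every set $\mathcal V$ of final states,*

$$\Pr[\text{flat},\ Y_{T'}\in\mathcal V]\le(1+1/n)\,Q(Y_{T'}\in\mathcal V)+2^{-\eta k}.$$

*Proof.* Put $D=A^8$ and $\xi=1/(3nS')$. Norms of functions of $g$ refer to the distribution of the view.

**Weights.** We recursively give each run weights $\omega_i\in[0,1]$, which depend on $x$, $g$ and the first $i$ examples. Start with $\omega_0=1$. Given $\omega_i$, define

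$$R_{i,v}(x,g)=\frac{\mathbb E[\omega_i\mathbf 1[Y_i=v]\mid x,g]}{q_i(v)},\qquad\rho_{i,v}(g)=\mathbb E[R_{i,v}\mid g].$$

Note that $R_{i,v}\le r_i(v,x)\le n^T$. For $i<T'$, let $\mathcal L_{i,v}$ be the list that Lemma A.5 gives for $f(x)=\mathbb E[R_{i,v}\mid x]$. For $i=T'$, use the assigned list, or the empty list in part 2.

There are four stopping conditions at $(i,v,x,g)$:

- (a) $r_i(v,x)>2^{\ell/2}$;
- (b) $v$ is *rare*, meaning $q_i(v)<2^{-2S'}$;
- (c) $\rho_{i,v}(g)>D$, or $g\in\mathcal B_\psi$ for some $\psi\in\mathcal L_{i,v}$;
- (d) some test in $\mathcal L_{i,v}$ detects $x$.

Let $\tilde R_{i,v}$ be $R_{i,v}$ set to zero wherever one of these holds. Put

$$b_z(g)=\mathbb E[\tilde R_{i,v}\,(L_x(z)-1)\mid g].$$

A word is *exceptional* at $(i,v)$ if some triple $z$ with that word has $\|b_z\|_2>\xi$.

Set $\omega_{i+1}=0$ if a stopping condition holds at $(i,Y_i,x,g)$. Otherwise, set $\omega_{i+1}=\omega_i/n$ if the next word is exceptional, and $\omega_{i+1}=\omega_i$ if it is not.

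Thus $R_{i+1,v'}$ is the $Q$-average, conditional on $Y_{i+1}=v'$, of $\tilde R_{i,Y_i}L_x(z_{i+1})$, with an extra factor $1/n$ on exceptional words. By (c), we always have $\rho_{i,v}\le nD$.

**The view stays nearly uniform.** We prove by induction on time that

$$\|\rho_{i,v}\|_2\le1+1/n\quad\text{for every state }v\text{ that is not rare}.\tag{5}$$

Consider such a state $v_*$ at time $i_*$, and assume that its norm is at least $1$. Put $\phi=\rho_{i_*,v_*}/\|\rho_{i_*,v_*}\|_2$, so that $0\le\phi\le nD$. For $i<i_*$ and each $v$, let

$$\Delta(z)=\mathbb E[\tilde R_{i,v}\,\phi\,(L_x(z)-1)].$$

This is zero if $v$ is rare. Otherwise, apply Lemma A.5 with $f''=\mathbb E[\tilde R_{i,v}\phi\mid x]$ and $M=nD$. By the induction hypothesis, both $\mathbb Ef'$ and $\mathbb Ef''$ are at most $2$. Since $\delta\ge1/A$, we obtain $\mathbb E_Q\Delta^2\le9\delta$.

Let $\Delta'$ be $\Delta$ set to zero on exceptional words. Then $|\Delta'|\le\xi$ by Cauchy–Schwarz, and $\mathbb E_Q\Delta'=0$ by averaging over $y$. Hence $\mathbb E_Q\exp(\Delta'/\xi)\le1+9\delta/\xi^2$.

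On an exceptional word, the multiplier $L_x(z)/n$ is at most $1$. Jensen's inequality therefore shows that

$$\Phi_i=\sum_vq_i(v)\exp\big(\mathbb E[R_{i,v}\phi]/\xi\big)$$

grows by a factor of at most $1+9\delta/\xi^2$ per step. We have $\Phi_0\le\exp(1/\xi)$, so (1) gives $\Phi_{i_*}\le\exp(1+1/\xi)$. The term for $v_*$ then yields

$$\|\rho_{i_*,v_*}\|_2\le1+\xi(1+2S'\ln2)\le1+1/n .$$

**Few words are exceptional.** A rare state has no exceptional words. Suppose that another state has more than $2^{\eta k}$, and choose a witnessing triple $z_w$ for each.

Apply Lemma A.4, taking $c_w=\operatorname{sign}b_{z_w}(g)$ for each $g\notin\mathcal W$. Condition (a) gives $\tilde R_{i,v}\le2^{\ell/2}$, so

$$\mathbb E_\lambda|b_{z_w}(g)|\le2n\,2^{-c_1k/\log n}\rho_{i,v}(g)+n\,2^{-\ell/2}.$$

For every $g$ we also have $|b_{z_w}(g)|\le n\min\{\rho_{i,v}(g),D\}$. Together with (5), this gives

$$\mathbb E_\lambda\|b_{z_w}\|_2^2\le8n^22^{-c_1k/\log n}+2n^22^{-\ell/2}+n^2D^2A^{-30}<\xi^2,$$

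which is a contradiction.

Each step is therefore exceptional with conditional probability at most $\delta$. By (1), there is a constant integer $N_0$ such that a run has $N_0$ or more exceptional steps with probability at most $(T\delta)^{N_0}\le A^{-7}$.

**Stopping is unlikely.** At each time, the expected weight on rare states is at most $2^{-S'}nD\le1/D$. On the other states, the expected weight satisfying (c) is at most $4/D+nDA^{12}A^{-30}\le5/D$.

A run with fewer than $N_0$ exceptional steps has weight at least $n^{-N_0}$ when it first meets a stopping condition. Consequently,

$$\Pr[\text{(b) or (c) holds at the first stop}]\le6(T+1)n^{N_0}/D+A^{-7}\le A^{-6}.\tag{6}$$

Let $\mathcal D$ be the event that (d) holds at some time, and that (a) does not hold before the first such time. This event depends only on $x$ and the examples.

Condition on any $x$ and examples in $\mathcal D$. By Lemma A.3, with probability at least $1/A$ over $g$, condition (c) holds when (d) first holds. In that case the event in (6) occurs, since any earlier stop is due to (b) or (c). Hence $\Pr[\mathcal D]\le A^{-5}$, which proves part 1.

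For part 2, a flat run stops before $T'$ with probability at most $A^{-6}+A^{-5}$. A run has an exceptional step with probability at most $T\delta$. All remaining flat runs have final weight $1$. By (5), the expected final weight on $\mathcal V$ is at most $(1+1/n)Q(Y_{T'}\in\mathcal V)+1/D$. Adding these terms proves the claim. ∎

### A.6 Likelihood ratios stay bounded

Let $M_0,\dots,M_T$ be the states of the learner in Theorem 4.1. For $s\le t$, let $q_{s,t}(u,v)$ be the $Q$-probability of moving from state $u$ at time $s$ to state $v$ at time $t$. Let $r_{s,t}(u,v,x)$ be the corresponding $P_x$-probability divided by $q_{s,t}(u,v)$. When $s=0$ we omit the initial state.

Put $B=2^{\ell/6}$ and $\beta=\lfloor\eta k/\log n\rfloor\ge2$. Choose the constant $c$ in Theorem 4.1 so that $S\le\beta\ell/24$ and $3S\le k^2n$.

Let $\mathcal G_t$ be the event that $r_{s,s'}(M_s,M_{s'},x)\le B$ for all $s\le s'\le t$.

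**Proposition A.7.** $\Pr[\mathcal G_T]\ge1-2A^{-2}$.

*Proof.* Fix $s<t$. We bound the probability that $\mathcal G_{t-1}$ holds and $r_{s,t}(M_s,M_t,x)>B$.

For states $u$ and $v$, let $\mathcal H_{u,v}=\{x:r_{s,t}(u,v,x)>B\}$. Keeping $u$ and $v$ fixed, we define functions $f_{i,y}(x)$ for times $s\le i\le t$ and states $y$ reachable from $u$. Start with

$$f_{s,u}(x)=r_{0,s}(u,x)\,\mathbf 1[x\in\mathcal H_{u,v}].$$

Apply Lemma A.5 to $f_{i,y}$ to obtain a list $\mathcal L_i(u,y,v)$ and a function $f'_{i,y}$. Then set

$$f_{i+1,y'}(x)=\mathbb E_Q\big[f'_{i,M_i}(x)L_x(z_{i+1})\mid M_s=u,\ M_{i+1}=y'\big].$$

All these functions are bounded by $n^T$. Call a run *discarded* if, for some $s\le i<t$, a test in $\mathcal L_i(M_s,M_i,M_t)$ detects $x$.

**Discarded runs.** Fix $i$, and consider the learner that runs until time $t$ and also remembers $M_s$ and $M_i$. It has memory $3S$, and its final state determines the list. Its likelihood ratios are products of at most three interval ratios. On $\mathcal G_{t-1}$ they are at most $B^3=2^{\ell/2}$ before time $t$, so its run is flat.

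By Proposition A.6 and a union bound over $i$,

$$\Pr[\mathcal G_{t-1},\ \text{discarded}]\le TA^{-5}.\tag{7}$$

**Other runs.** Fix $u$ and $v$. For a time $i$ and state $y$, write $\mu=\mathbb Ef'_{i,y}$ and $\mu(z)=\mathbb E[f'_{i,y}L_x(z)]$.

If $\mu<A^{10}2^{-\ell}$, then $\mu(z)\le n\mu\le1/B$. Otherwise, Lemma A.5 shows that $\mu(z)/\mu$ has variance at most $4\delta$ under $Q$. This ratio has mean $1$ and lies in $[0,n]$. Taylor's theorem then gives, in both cases,

$$\mathbb E_Q\,\mu(z)^\beta\le(1+2\beta^2n^\beta\delta)\,\mu^\beta+B^{-\beta}.$$

By (1), $2T\beta^2n^\beta\delta\le1$. Applying Jensen's inequality at each step yields

$$\sum_yq_{s,t}(u,y)\,(\mathbb Ef_{t,y})^\beta\le3\big((\mathbb Ef_{s,u})^\beta+TB^{-\beta}\big).$$

Keeping only the term $y=v$, we get

$$q_{s,t}(u,v)\,\mathbb Ef_{t,v}\le(3T)^{1/\beta}\,q_{s,t}(u,v)^{1-1/\beta}\,(\mathbb Ef_{s,u}+1/B).\tag{8}$$

After multiplication by $q_{0,s}(u)$, the left side is exactly the probability that $M_s=u$, $M_t=v$, $x\in\mathcal H_{u,v}$ and the run is not discarded.

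For fixed $u$ and $x$, the states $v$ with $x\in\mathcal H_{u,v}$ have total $q_{s,t}(u,\cdot)$-probability at most $1/B$. Hölder's inequality gives

$$\sum_{v:\,x\in\mathcal H_{u,v}}q_{s,t}(u,v)^{1-1/\beta}\le2^{S/\beta}B^{-1/2},\qquad\sum_vq_{s,t}(u,v)^{1-1/\beta}\le2^{S/\beta}.$$

Also $\sum_uq_{0,s}(u)r_{0,s}(u,x)=1$. Summing (8) over $u$ and $v$ therefore gives

$$\Pr[r_{s,t}(M_s,M_t,x)>B,\ \text{not discarded}]\le2(3T2^S)^{1/\beta}B^{-1/2}\le6T\,2^{-\ell/24}\le A^{-4}.\tag{9}$$

Add (7) and (9), and sum over the at most $T^2\le A^2$ pairs $s<t$. ∎

### A.7 Proof of Theorem 4.1

The final state records whether the appended example was predicted correctly. Under $Q$ this has probability exactly $1/n$, because the label is uniform and independent of everything else.

On $\mathcal G_T$ the run is flat. By Proposition A.7 and part 2 of Proposition A.6, the accuracy is at most

$$\Big(1+\frac1n\Big)\frac1n+2^{-\eta k}+2A^{-2}\le\frac1n+\frac2{n^2}.\qquad∎$$
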